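# On the limits of convergence of a class of variable metric algorithms

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Bus (1975) stated that variable metric algorithms with an angle test (cosine at least $r$) converge on uniformly convex functions for every updating formula. His line search has only to avoid an increase of the function and to reduce the modulus of the slope by a factor $\sigma<1$. We show that the statement is false and determine how much of it survives.

Linear convergence holds when the ratio $\kappa$ of the bounds on the hessian is below an explicit number $\kappa_A(r,\sigma)$. Above this number some member of the class can cycle, provided there are at least four variables and either $r\le\sqrt3/2$ or $\sigma\le1/2$.

For the BFGS formula with a positive definite initial matrix, with or without the angle test, we prove linear convergence in every dimension below a second explicit number $\kappa_F(\sigma)$, which is asymptotic to $4/(3\sigma^2)$ as $\sigma\to0$. For $r<\sqrt3/2$, cycles in the plane show that $\kappa_F$ is best possible for three values of $\sigma$, and that the constant $4/3$ is best possible.

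KEY WORDS & PHRASES: *Unconstrained minimization, variable metric methods, inexact line search, cycling.*

## 1. INTRODUCTION

This paper determines how inexact the line search of a variable metric algorithm may be when no sufficient decrease is demanded. For $\kappa>1$, let $\mathcal F_\kappa$ be the set of twice continuously differentiable functions $F:\mathbb R^n\to\mathbb R$ whose hessian $G$ satisfies

$$m\|u\|^2\le u^TG(x)u\le M\|u\|^2\quad\text{for all }x,u, \tag{1.1}$$

for some $m>0$ and $M=\kappa m$. We write $g_k=\nabla F(x_k)$, $\delta_k=x_{k+1}-x_k$ and $\gamma_k=g_{k+1}-g_k$.

An iteration of the algorithm A(U) of BUS [1] has three parts.

1. Take $d_k=-H_kg_k$. If necessary, reverse this vector or replace it by $-(H_k+\lambda_kI)g_k$ with $\lambda_k>0$, so that
$$-g_k^Td_k\ge r\|g_k\|\,\|d_k\|. \tag{1.2}$$

2. Take $\delta_k=\alpha_kd_k$, with any $\alpha_k>0$ such that
$$F(x_{k+1})\le F(x_k), \tag{1.3}$$
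$$|g_{k+1}^T\delta_k|\le\sigma|g_k^T\delta_k|. \tag{1.4}$$

3. Set $H_{k+1}=H_k+U(H_k,\delta_k,\gamma_k)$, where $U$ is symmetric and otherwise arbitrary.

Here $0<r,\sigma<1$; the constant $c$ of [1] is $1-\sigma^2$. We also admit $r=1$, which means steepest descent. The BFGS formula $U^F$ is given, in terms of $B_k=H_k^{-1}$, by

$$B_{k+1}=B_k-\frac{B_k\delta_k\delta_k^TB_k}{\delta_k^TB_k\delta_k}+\frac{\gamma_k\gamma_k^T}{\delta_k^T\gamma_k}. \tag{1.5}$$

For this formula we always take $H_0$ positive definite, and we admit $r=0$, which gives the ordinary BFGS method. A *run* is a sequence with $g_k\neq0$ generated with any admissible step lengths. A *cycle* is a periodic run.

Theorem 3.1 of [1] asserts that every run converges linearly when (1.1) holds. Its proof rests on a lower bound for $F(x_k)-F(x_{k+1})$ quoted from LENARD [9]. As quoted, this bound fails for steps that pass the minimum on the line, and so does the theorem. Consider

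$$F(u,v)=\tfrac12(u^2+v^2)-(2-\sqrt3)(u^2v-\tfrac13v^3)$$

on the disc of radius $3/2$, where the eigenvalues of the hessian lie in $[0.19,1.81]$. Start at $(1,0)$ with $H_0=\mathrm{diag}(\sqrt3/2,\,1+\sqrt3/2)$ and take $\alpha_k=\sqrt3$. The BFGS method then goes round an equilateral triangle for ever, and (1.2)–(1.4) hold with $r=0.9$ and $\sigma=\sqrt3-1$.

We shall show that the range of validity is governed by two numbers $\kappa_A(r,\sigma)$ and $\kappa_F(\sigma)$. They are the roots greater than $\sigma^{-2}$ of

$$(\sigma^2\kappa_A-1)(1-\kappa_A^{-1})=r^{-2}\left(\sqrt{1-\sigma^2r^2}-\sqrt{1-r^2}\right)^2, \tag{1.6}$$

$$(\sigma^2\kappa_F-1)(1-\kappa_F^{-1})=\frac{(1+\sigma)^2(1-\sigma)}{3+\sigma}. \tag{1.7}$$

The standard theory, following WOLFE [16], replaces (1.3) by

$$F(x_k)-F(x_{k+1})\ge-\nu\,g_k^T\delta_k,\qquad\nu>0. \tag{1.8}$$

Under (1.4) and (1.8), POWELL [13] proved convergence of the BFGS method for convex functions. JIN, JIANG & MOKHTARI [8] obtained the asymptotic factor $1-2\nu(1-\sigma)/\kappa$, which gives nothing for $\nu=0$. For exact line searches, the worst rate under (1.2) was found by DE KLERK, GLINEUR & TAYLOR [4].

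The known examples of failure concern other situations. The familiar examples against (1.3) alone (DENNIS & SCHNABEL [5], section 6.3) violate (1.4). Those of POWELL [14], DAI [3], MASCARENHAS [12] and DIAO [6] use nonconvex functions. LIU et al. [10] give uniformly convex examples that even satisfy (1.8), but for the DFP formula without an angle test. We know of no earlier threshold for (1.3)–(1.4), nor of a uniformly convex function on which the BFGS method was shown to fail under these conditions.

As in [3,12,14], we construct the iterates first and the function afterwards. The use of convex interpolation and smoothing to realize cycles on regular polygons follows the work of GOUJAUD, TAYLOR & DIEULEVEUT [7] on the heavy ball method.

Section 2 contains the tools. Section 3 treats the whole class. In section 4 we prove convergence of A($U^F$) for $\kappa<\kappa_F$, and in section 5 we construct cycles of A($U^F$). Sections 6 and 7 give numerical values and a discussion.

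## 2. PRELIMINARY RESULTS

Multiplying $F$ by a constant, and dividing $H_k$ and $\lambda_k$ by it, we may assume

$$M=\sqrt\kappa,\qquad m=1/\sqrt\kappa.$$

We call a function *smooth* if it is infinitely differentiable and its hessian satisfies a Lipschitz condition.

LEMMA 2.1. *Let finitely many triples $(x_i,g_i,f_i)$ be given. There is a differentiable $F$ with $F(x_i)=f_i$ and $\nabla F(x_i)=g_i$, for which $F-\frac m2\|x\|^2$ and $\frac M2\|x\|^2-F$ are convex, if and only if, for all $i,j$,*

$$2(M-m)\big(f_i-f_j+g_j^T\Delta x\big)\ge\|\Delta g\|^2-2m\,\Delta g^T\Delta x+\|\Delta x\|^2, \tag{2.1}$$

*where $\Delta x=x_j-x_i$ and $\Delta g=g_j-g_i$.*

PROOF. This is theorem 4 of TAYLOR, HENDRICKX & GLINEUR [15], with $mM=1$. □

LEMMA 2.2. *If the $x_i$ are distinct and (2.1) holds, then for every $\kappa'>M/m$ the triples are interpolated by a smooth function in $\mathcal F_{\kappa'}$.*

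PROOF. Convolve the function of lemma 2.1 with an infinitely differentiable probability density of small support. The result is smooth and satisfies (1.1). Its errors in value and gradient at the $x_i$ tend to zero as the support shrinks. Remove them by adding affine functions multiplied by fixed cut-off functions with disjoint supports. The hessians of these corrections tend uniformly to zero. □

Define

$$K=K(\kappa)=\frac{m+\sigma M}{1+\sigma}=\frac{M+m}2-\frac{M-m}2\cdot\frac{1-\sigma}{1+\sigma}. \tag{2.2}$$

Then $(1+\sigma)^2(K^2-1)=(\sigma^2\kappa-1)(1-\kappa^{-1})$. So $K\le1$ for $\kappa\le\sigma^{-2}$, and beyond that point $K$ increases to infinity.

For a descent step satisfying (1.3) and (1.4), put $a_k=-g_k^T\delta_k$, $E_k=F(x_k)-\min F$, and

$$s_k=\frac{g_{k+1}^T\delta_k}{a_k},\quad \nu_k=\frac{E_k-E_{k+1}}{a_k},\quad C_k=\frac{a_k^2}{\|g_k\|^2\|\delta_k\|^2},\quad K_k=\frac{\|\gamma_k\|^2+\|\delta_k\|^2}{2\delta_k^T\gamma_k}.$$

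Thus $|s_k|\le\sigma$ and $\delta_k^T\gamma_k=(1+s_k)a_k>0$. Convexity gives $0\le\nu_k\le1$. We shall use the standard inequalities

$$2mE_k\le\|g_k\|^2\le2ME_k. \tag{2.3}$$

LEMMA 2.3. *Let $F\in\mathcal F_\kappa$. With $t_k=(C_k^{-1}-1)^{1/2}$ and $T_k=(K_k^2-1)^{1/2}$ we have*

$$1\le K_k\le\min(M,\;K+M\nu_k), \tag{2.4}$$

$$\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\le1+(1+\sigma)C_k\big[2t_kT_k+(1+\sigma)T_k^2-(1-\sigma)\big], \tag{2.5}$$

$$E_{k+1}/E_k\le1-2(1-\sigma)\nu_kC_k/\kappa. \tag{2.6}$$

PROOF. Clearly $K_k\ge1$. Inequality (2.1) with $i=k$, $j=k+1$ reads

$$K_k\le m+(M-m)\frac{\nu_k+s_k}{1+s_k}.$$

The fraction is at most 1 and is nondecreasing in $s_k$. This gives (2.4).

Put $b=a_k/\|\delta_k\|$. The components of $g_k$ along and orthogonal to $\delta_k$ have lengths $b$ and $t_kb$. Since $\|\gamma_k\|\|\delta_k\|\le K_k\delta_k^T\gamma_k$, those of $\gamma_k$ have lengths $(1+s_k)b$ and at most $(1+s_k)bT_k$. Hence

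$$\|g_{k+1}\|^2\le b^2\big[\sigma^2+(t_k+(1+\sigma)T_k)^2\big].$$

Division by $\|g_k\|^2=b^2(1+t_k^2)$ gives (2.5).

Finally, $(1-\sigma)a_k\le\delta_k^T\gamma_k\le M\|\delta_k\|^2$, so that $a_k\ge(1-\sigma)C_k\|g_k\|^2/M$. With (2.3) this gives (2.6). □

## 3. THE THRESHOLD FOR THE CLASS A(U)

Let $0<r\le1$ and put

$$\xi=\arcsin r,\quad\xi'=\arcsin\sigma r,\quad\beta=\xi+\xi',\quad\varphi=\tfrac12(\xi-\xi').$$

The addition formulas give

$$(1+\sigma)\tan\varphi=\frac{\cos\xi'-\cos\xi}{r},\qquad\frac{1-\sigma}{1+\sigma}=\frac{\tan\varphi}{\tan(\beta/2)}. \tag{3.1}$$

Therefore (1.6) means that $K(\kappa_A)=1/\cos\varphi$. Below this threshold, a step that gains little in function value must shorten the gradient.

THEOREM 3.1. *Let $F\in\mathcal F_\kappa$ with $\kappa<\kappa_A(r,\sigma)$. There are an integer $J$ and a number $q<1$, depending only on $r,\sigma,\kappa$, such that every run of every A(U) satisfies $E_{k+J}\le qE_k$.*

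PROOF. By (3.1), the bracket in (2.5) vanishes for $t_k=\cot\xi$ and $T_k=\tan\varphi$. Choose $K'$ with $\max(1,K)<K'<1/\cos\varphi$, and put $\bar\nu=(K'-K)/M$.

By (1.2) we have $t_k\le\cot\xi$ and $C_k\ge r^2$. If $\nu_k\le\bar\nu$, then $K_k\le K'$, and (2.5) gives $\|g_{k+1}\|^2\le q_1\|g_k\|^2$ with a fixed $q_1\in(0,1)$.

Choose $J$ with $\kappa q_1^J\le\frac12$. If $J$ consecutive steps all have $\nu_k\le\bar\nu$, they halve $E_k$, by (2.3). Otherwise, by (2.6), one of them multiplies $E_k$ by at most $1-2(1-\sigma)\bar\nu r^2/\kappa$, and none increases it. □

To reach the threshold we need a cycle on which consecutive gradients have equal length and make the angle $\beta$. Since $\beta$ need not divide $2\pi$, we use skew polygons.

LEMMA 3.2. *Let $0<\beta\le2\pi/3$, $p=\tan(\beta/2)$, $S=1/\cos(\beta/2)$ and $L\ge2/(S-1)$. There are sequences $g_k,z_k$ in $\mathbb R^4$ with a common period, the $g_k$ being distinct within a period, such that*

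$$\|g_k\|=1,\qquad g_k^Tg_{k+1}=\cos\beta,\qquad z_{k+1}-z_k=p(g_k+g_{k+1}). \tag{3.2}$$

*Moreover, for all $i,j$, the vector $\Delta z=z_j-z_i$ is orthogonal to $\Delta g$, and*

$$\|\Delta g\|^2-\|\Delta z\|^2+L\big(\|\Delta g\|^2-p\,|(g_i+g_j)^T\Delta z|\big)\ge0. \tag{3.3}$$

PROOF. For neighbouring indices, (3.2) implies both the orthogonality and equality in (3.3). So only the other pairs need attention. We identify $\mathbb R^4$ with $\mathbb C^2$ and write $\omega=e^{2\pi\mathrm i/N}$, where $N$ is the period.

Suppose first that some even $N\ge4$ satisfies

$$\cos^2(\pi/N)\le\cos(\beta/2)\le\cos(\pi/N). \tag{3.4}$$

Put $\rho=\cos(\beta/2)/\cos(\pi/N)$, $q=\tan(\pi/N)$, $Q=p/q$, and

$$g_k=\big(\rho\omega^k,\,(-1)^k\sqrt{1-\rho^2}\big),\qquad z_k=(-\mathrm iQ\rho\omega^k,\,0).$$

Then (3.2) holds, because $\omega-1=\mathrm iq(\omega+1)$. Also $\Delta g^T\Delta z=0$.

Let $i,j$ have cyclic distance $d\ge2$. Put $\chi=\pi d/N\in[2\pi/N,\pi/2]$ and $Y=4\rho^2\sin^2\chi$. Then $\|\Delta g\|^2\ge Y$, $\|\Delta z\|^2=Q^2Y$, and

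$$p\,|(g_i+g_j)^T\Delta z|=pQY\cot\chi\le pQY\frac{1-q^2}{2q}=\tfrac12(Q^2-p^2)Y.$$

We have $p^2=S^2-1$, and (3.4) gives $q^2\ge S-1$. Hence $Q^2\le S+1$, and the left side of (3.3) is at least

$$Y\big[1-Q^2+\tfrac12L(2+p^2-Q^2)\big]\ge Y\big[-S+\tfrac12LS(S-1)\big]\ge0.$$

For $N=4$ the interval in (3.4) is $[1/2,1/\sqrt2]$. For even $N\ge6$ successive intervals overlap, since

$$\sin\frac\pi{N+2}\ge\frac{0.97\,\pi}{N+2}\ge\sqrt2\,\sin\frac\pi{2N}.$$

Their union is $[3/4,1)$. It remains to treat $b=\cos\beta\in(0,1/8)$, where $p<1$ and $L>2$.

In this case take $N=5$ and $g_k=(\rho\omega^k,\sqrt{1-\rho^2}\,\omega^{2k})$. Since $\cos(4\pi/5)<b<\cos(2\pi/5)$, we can choose $\rho$ so that $g_k^Tg_{k+1}=b$. The five vectors sum to zero. Hence (3.2) defines a periodic sequence $z_k$, and $g_k^Tg_{k+2}=-\frac12-b$.

For $j=i+2$, the vector $\Delta z=p(g_i+2g_{i+1}+g_{i+2})$ is orthogonal to $\Delta g$, and

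$$\|\Delta g\|^2=3+2b,\quad\|\Delta z\|^2=p^2(5+6b),\quad(g_i+g_j)^T\Delta z=p(1+2b).$$

So the left side of (3.3) is at least $2L-2-4b>0$. □

THEOREM 3.3. *Let $n\ge4$ and $\beta\le2\pi/3$; the latter holds if $r\le\sqrt3/2$ or $\sigma\le1/2$. For every $\kappa>\kappa_A(r,\sigma)$ there are a smooth $F\in\mathcal F_\kappa$ and a formula $U$ such that A(U) has a cycle with positive definite matrices $H_k$ and with all $\alpha_k=1$.*

PROOF. Take $M=1/m=\sqrt{\kappa_A}$, $p=\tan(\beta/2)$ and $L=(M-m)/(p\sin\varphi)$. By (2.2) and (3.1), the equation $K\cos\varphi=1$ becomes

$$(M+m)\cos\varphi=2+L\sin^2\varphi. \tag{3.5}$$

The left side is at most

$$\tfrac14(M+m)^2+\cos^2\varphi=2+(\tfrac14p^2L^2-1)\sin^2\varphi.$$

Hence $\frac14p^2L^2\ge L+1$, that is, $L\ge2/(S-1)$. Take $g_k,z_k$ from lemma 3.2 and set

$$x_k=g_k\cos\varphi-z_k\sin\varphi,\qquad f_k=0.$$

These points are distinct within a period, since $\Delta g^T\Delta x=\|\Delta g\|^2\cos\varphi$. The left side of (2.1) minus its right side equals

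$$(M+m)\Delta g^T\Delta x+(M-m)(g_i+g_j)^T\Delta x-\|\Delta g\|^2-\|\Delta x\|^2.$$

By (3.5) this is

$$\big[(1+L)\|\Delta g\|^2-\|\Delta z\|^2-Lp\,(g_i+g_j)^T\Delta z\big]\sin^2\varphi,$$

which is nonnegative by (3.3). Lemma 2.2 now supplies $F$.

From (3.2) we find $\|\delta_k\|=2\sin(\beta/2)$ and

$$-g_k^T\delta_k=\|\delta_k\|\sin(\tfrac12\beta+\varphi)=r\|\delta_k\|,\qquad g_{k+1}^T\delta_k=\|\delta_k\|\sin(\tfrac12\beta-\varphi)=\sigma r\|\delta_k\|.$$

So (1.2)–(1.4) hold. Put $H_k=\delta_k\delta_k^T/a_k+\mu_k(I-g_kg_k^T)$, with periodic $\mu_k>0$ chosen so that the matrices within a period are distinct. They are positive definite, and $H_kg_k=-\delta_k$. Define $U(H_k,\delta_k,\gamma_k)=H_{k+1}-H_k$, and $U=0$ elsewhere. □

For $r=1$ the steps are multiples of $-g_k$, and $\kappa_A=(1+\sqrt{1-\sigma^2})/\sigma^2$. So for $\sigma\le1/2$ and $n\ge4$ this is the exact threshold for the choice $H_k=I$.

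## 4. CONDITIONS FOR CONVERGENCE OF A($U^F$)

Since $\delta_k^T\gamma_k>0$, all matrices in (1.5) are positive definite. Hence $\delta_k=-\alpha_k(H_k+\lambda_kI)g_k$ with $\lambda_k\ge0$. The following lemma is essentially the monotonicity of the angle observed by MARQUARDT [11].

LEMMA 4.1. *We have $(\delta_k^TB_k\delta_k)^2\le C_k\|\delta_k\|^2\|B_k\delta_k\|^2$.*

PROOF. Put $\mu_j(\lambda)=\delta_k^T(H_k+\lambda I)^{-j}\delta_k$. The claim is that $\mu_1^2/\mu_2$ is not larger at $0$ than at $\lambda_k$. Its derivative is $2\mu_1(\mu_1\mu_3-\mu_2^2)/\mu_2^2$, which is nonnegative by the Cauchy–Schwarz inequality. □

The lemma also holds for the direction $-g_k$, which [1] allows as a fallback, since then $C_k=1$.

THEOREM 4.2. *Let $0\le r<1$, and let $F\in\mathcal F_\kappa$ with $\kappa<\kappa_F(\sigma)$. There is a $q<1$, depending only on $\sigma$ and $\kappa$, such that every run of A($U^F$) satisfies $E_k=O(q^k)$.*

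PROOF. Put $K_F=2/\sqrt{3+\sigma}$. Equation (1.7) means that $K(\kappa_F)=K_F$, so $\eta=1-K/K_F$ lies in $(0,1)$. We use the function of BYRD & NOCEDAL [2], scaled by $K_F$:

$$\Psi_k=\operatorname{tr}(B_k/K_F)-\ln\det(B_k/K_F)-n\ge0.$$

Write $w=\delta_k^TB_k\delta_k/(K_F\|\delta_k\|^2)$. We have

$$\det B_{k+1}=\det B_k\cdot\frac{\delta_k^T\gamma_k}{\delta_k^TB_k\delta_k}. \tag{4.1}$$

Together with (1.5) and lemma 4.1 this gives

$$\Psi_{k+1}-\Psi_k\le\frac{\|\gamma_k\|^2}{K_F\delta_k^T\gamma_k}+\ln\frac{\|\delta_k\|^2}{K_F\delta_k^T\gamma_k}-\frac w{C_k}+\ln\frac w{C_k}+\ln(K_F^2C_k).$$

Applying $\ln y\le y-1$ to the first two logarithms, we obtain

$$\Psi_{k+1}-\Psi_k\le2(K_k/K_F-1)+\ln(K_F^2C_k). \tag{4.2}$$

Since $2t_kT_k\le t_k^2+T_k^2$ and $(3+\sigma)K_F^2=4$, the bracket in (2.5) is at most

$$C_k^{-1}+(2+\sigma)K_k^2-4=C_k^{-1}-K_F^2+(2+\sigma)(K_k^2-K_F^2).$$

Two more applications of $\ln y\le y-1$ give

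$$\frac1{1+\sigma}\ln\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\le-\ln(K_F^2C_k)+3\max(0,K_k^2-K_F^2). \tag{4.3}$$

The angle cancels when (4.2) and (4.3) are added. Put $W_k=\Psi_k+(1+\sigma)^{-1}\ln\|g_k\|^2$. By (2.4), the last term of (4.3) is at most $6M^2\nu_k$, and therefore

$$W_{k+1}-W_k\le-2\eta+8M^2\nu_k. \tag{4.4}$$

It remains to bound the sum of the $\nu_j$. By (2.4), the right side of (4.2) is at most $2M+\ln C_k$. This and (2.6) give

$$\sum_{j<k}\ln\frac1{C_j}\le\Psi_0+2Mk,\qquad\sum_{j<k}\nu_jC_j\le\frac{\kappa}{2(1-\sigma)}\ln\frac{E_0}{E_k}.$$

Put $\ell=16M^3/\eta$. Considering the cases $C_j\ge e^{-\ell}$ and $C_j<e^{-\ell}$, we see that

$$\nu_j\le e^\ell\nu_jC_j+\ell^{-1}\ln(1/C_j).$$

So summation of (4.4) yields

$$W_k-W_0\le-\eta k+\Psi_0+D\ln(E_0/E_k),\qquad D=\frac{4M^2\kappa e^\ell}{1-\sigma}.$$

On the other hand, (2.3) gives $W_k-W_0\ge-\Psi_0-\ln(\kappa E_0/E_k)$. Hence

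$$(1+D)\ln(E_0/E_k)\ge\eta k-2\Psi_0-\ln\kappa,$$

which proves the theorem. □

## 5. SOME PARTICULAR CYCLES OF A($U^F$)

Throughout this section $0\le r<\sqrt3/2$ and $n=2$. The examples extend to larger $n$ by adding $\frac12\|y\|^2$ in the remaining variables $y$ and taking $H_0$ block diagonal. We identify $\mathbb R^2$ with $\mathbb C$ and write $u\times v=\det(u,v)$. In all the examples $-H_kg_k$ passes the angle test, so they apply to the ordinary BFGS method as well.

LEMMA 5.1. *Let $s>0$. Let $x_k,g_k$ $(k\in\mathbb Z)$ satisfy $a_k>0$, $g_{k+1}^T\delta_k=sa_k$, and*

$$R_k=\frac{g_{k-1}\times g_k}{\delta_{k-1}\times\delta_k}>0,\qquad\delta_{k+1}^T\gamma_k=-s\frac{R_k}{R_{k+1}}\,\delta_k^T\gamma_k. \tag{5.1}$$

*Put $\alpha_k=(1+s)R_{k-1}/R_k$. Then there are positive definite matrices $B_k$ satisfying (1.5) and $B_k\delta_k=-\alpha_kg_k$. They are periodic if the data are.*

PROOF. Define $B_k$ by $B_k\delta_{k-1}=\gamma_{k-1}$ and $B_k\delta_k=-\alpha_kg_k$. By (5.1),

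$$\delta_k^T\gamma_{k-1}=-\alpha_ksa_{k-1}=-\alpha_kg_k^T\delta_{k-1},$$

so $B_k$ is symmetric. It is positive definite, because $\det B_k=\alpha_kR_k>0$ and $\delta_k^TB_k\delta_k=\alpha_ka_k>0$.

The update of $B_k$ maps $\delta_k$ to $\gamma_k$. By (4.1) its determinant is $(1+s)R_k=\alpha_{k+1}R_{k+1}$. The matrix $B_{k+1}$ has the same two properties. Since $\delta_k^T\gamma_k\ne0$, they determine a symmetric matrix of order two. □

We first use regular polygons. For $N=3,4,5$ put

$$\sigma_N=2\sin(\pi/N)-1.$$

LEMMA 5.2. *Let $N\in\{3,4,5\}$ and $\zeta=\rho e^{2\pi\mathrm i/N}$, with $\rho$ sufficiently close to 1. Define $s=|\zeta-1|-1$, and $\varphi\in(0,\pi/2)$ by $\tan\varphi=(\operatorname{Re}\zeta+s)/\operatorname{Im}\zeta$. Then*

$$x_k=\zeta^k,\qquad g_k=e^{-\mathrm i\varphi}x_k$$

*satisfy the conditions of lemma 5.1, with $a_k=(1+s)\rho^{2k}\cos\varphi$ and $C_k=\cos^2\varphi$. With $f_k=\frac12\rho^{2k}\cos\varphi$, these triples and the triple $(0,0,0)$ satisfy (2.1) whenever*

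$$(M+m)\cos\varphi-2\ge(M-m)\sin\varphi\,\cot(\pi/N). \tag{5.2}$$

PROOF. For $\rho=1$ we have $s=\sigma_N\in(0,1)$ and $\operatorname{Re}\zeta+s=\frac12(1-s^2)>0$. So $\varphi$ is well defined for $\rho$ near 1.

Its definition says that $\operatorname{Re}(\zeta e^{\mathrm i\varphi})=-s\cos\varphi$. Hence

$$a_0=(1+s)\cos\varphi,\qquad\delta_0^T\gamma_0=(1+s)^2\cos\varphi,\qquad\delta_1^T\gamma_0=-s\,\delta_0^T\gamma_0.$$

Also $\|\delta_0\|=1+s$ and $R_k=(1+s)^{-2}$. The first assertion follows, since each step is the preceding one multiplied by $\zeta$.

For two of the points, $x$ and $x'$, inequality (2.1) follows from

$$\big((M+m)\cos\varphi-2\big)\|x-x'\|^2\ge2(M-m)\sin\varphi\,|x\times x'|.$$

Either $x\times x'=0$, or the points make an angle $\chi\ge2\pi/N$. In the second case $\|x-x'\|^2\ge2\|x\|\|x'\|(1-\cos\chi)$, so that $2|x\times x'|\le\cot(\pi/N)\|x-x'\|^2$. Thus (5.2) suffices. □

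THEOREM 5.3. *Let $N\in\{3,4,5\}$, $\sigma\ge\sigma_N$ and $\kappa>\kappa_F(\sigma_N)$. Then A($U^F$) has a cycle of period $N$ on a smooth function in $\mathcal F_\kappa$. In particular, the bound of theorem 4.2 is best possible for $\sigma=\sigma_N$.*

PROOF. Take $\rho=1$ in lemma 5.2. Then $s=\sigma_N$, and

$$\tan\varphi\,\cot(\pi/N)=\frac{1-s}{1+s},\qquad\cos^2\varphi=\frac{3+s}4>r^2.$$

By (2.2), with $s$ in place of $\sigma$, condition (5.2) reads $K\ge2/\sqrt{3+s}$. It holds strictly when $\kappa_F(\sigma_N)<M/m<\kappa$. Apply lemmas 2.2 and 5.1. □

The example of section 1 has the points of the case $N=3$, with the gradients divided by $\cos\varphi$. The same construction shows what happens when (1.8) is imposed.

THEOREM 5.4. *Let $N\in\{3,4,5\}$, $\sigma>\sigma_N$ and $\kappa>\kappa_F(\sigma_N)$. For every sufficiently small $\nu>0$ and every $J$, there are a smooth $F\in\mathcal F_\kappa$ and $J$ steps of A($U^F$) that satisfy (1.8) and*

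$$E_k\ge(1-4\nu)^kE_0\qquad(0\le k\le J).$$

*The matrix $H_0$ does not depend on $J$ and has a positive definite limit as $\nu\to0$.*

PROOF. The inequalities (5.2), $s<\sigma$ and $\cos\varphi>r$ are strict in the preceding proof. They persist for $\rho<1$ near 1, and $H_0$ depends continuously on $\rho$.

Interpolate the triples with $0\le k\le J$ together with $(0,0,0)$. Then $E_k=f_k$, and $\nu_k=(1-\rho^2)/(2+2s)$ for every step. Choose $\rho$ so that this equals $\nu$. Then $E_{k+1}/E_k=\rho^2\ge1-4\nu$. □

For $N=6$ the formula for $\sigma_N$ gives zero. We obtain cycles for small $\sigma$ by deforming this degenerate hexagon.

LEMMA 5.5. *Let $0<\tau\le1$ and $s>0$, with $s/\tau$ sufficiently small. There are data of period six satisfying the conditions of lemma 5.1, for which the $x_k$ are the vertices of a convex hexagon. Write $\delta_k=\ell_ke_k$ with $\|e_k\|=1$, and put $\omega=e^{\pi\mathrm i/3}$. As $s/\tau\to0$,*

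$$e_k\to\omega^k,\qquad g_k\to-\mathrm i\omega^{k-1},\qquad\alpha_k\sim\ell_k/\ell_{k-2},$$

*and $\ell_k\sim1,\tau^2,\tau$ for $k\equiv0,1,2\pmod3$ respectively.*

PROOF. For small $\varepsilon\ge0$, let $e_0,\dots,e_5$ have the arguments

$$0,\quad\tfrac\pi3+\varepsilon,\quad\tfrac{2\pi}3+\varepsilon,\quad\pi,\quad\tfrac{4\pi}3-\varepsilon,\quad\tfrac{5\pi}3-\varepsilon.$$

Take $\ell_0=1$, $\ell_1=\ell_4=\tau^2$ and $\ell_2=\tau$. The condition $\sum\ell_ke_k=0$ gives

$$\ell_5=\tau^2+(\tau-\tau^2)\frac{\sin(\pi/3-\varepsilon)}{\sin(\pi/3+\varepsilon)}=\tau(1+O(\varepsilon)),\qquad\ell_3=1+O(\varepsilon),$$

uniformly in $\tau$.

Write $e_{k+1}=u_ke_k-v_ke_{k-1}$. Both coefficients equal 1 at $\varepsilon=0$, and $u_k=(e_{k-1}\times e_{k+1})/(e_{k-1}\times e_k)$. The identity $\sin(y+\varepsilon)\sin(y-\varepsilon)=\sin^2y-\sin^2\varepsilon$ gives

$$\prod_{k=0}^5u_k=1-\tfrac43\sin^22\varepsilon. \tag{5.3}$$

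Given positive $p_k$ of period six, define $g_k$ by $g_k^Te_k=-p_k$ and $g_k^Te_{k-1}=sp_{k-1}$. Put

$$\hat R_k=\frac{g_{k-1}\times g_k}{e_{k-1}\times e_k}=\ell_{k-1}\ell_kR_k,\qquad q_k=\frac{s\ell_k}{\ell_{k-1}}.$$

Then $0<q_k\le2s/\tau$. The equation in (5.1) is the case $\mu=1$ of

$$\mu\,p_{k+1}=u_kp_k+sv_kp_{k-1}+q_k(1+s)p_k\hat R_k/\hat R_{k+1}\qquad(k\bmod6). \tag{5.4}$$

Fix $p_0=\sqrt3/2$. Regard $\mu,p_1,\dots,p_5$ as unknowns, and $\varepsilon,s,q_0,\dots,q_5$ as independent parameters. When the parameters vanish, a solution is $\mu=1$, $p_k=\sqrt3/2$. It has $g_k=-\mathrm i\omega^{k-1}$ and $\hat R_k=1$.

The homogeneous linearized equations are $p_0\,d\mu+dp_{k+1}-dp_k=0$. Their sum gives $d\mu=0$, and then all $dp_k=0$. So the implicit function theorem gives a solution of (5.4) that depends continuously on small parameters.

Fix a small $\varepsilon_0>0$. For $\varepsilon=\varepsilon_0$ and $s=q_k=0$, multiplication of the equations (5.4) gives $\mu^6=\prod u_k<1$. So $\mu<1$ at $\varepsilon=\varepsilon_0$ whenever $s/\tau$ is small enough. At $\varepsilon=0$ the last two terms of (5.4) are positive, so that $\mu>1$.

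Hence $\mu=1$ for some $\varepsilon\in(0,\varepsilon_0)$. Since $\varepsilon_0$ may be arbitrarily small, the stated limits follow. □

THEOREM 5.6. *Let $\Gamma>4/3$. For every sufficiently small $\sigma$, algorithm A($U^F$) has a cycle of period six on a smooth function in $\mathcal F_\kappa$ with $\kappa=\Gamma/\sigma^2$.*

PROOF. Use lemma 5.5 with $\tau=1$ and $s=\sigma-\sigma^2$. Take $f_k=0$ and $M=1/m=\sqrt{\Gamma'}/\sigma$, where $4/3<\Gamma'<\Gamma$.

As $\sigma\to0$, the hexagon becomes regular with unit sides, and $g_j$ tends to the outer unit normal of the side $[x_{j-1},x_j]$. Thus $a_k\to\sqrt3/2$, $C_k\to3/4>r^2$ and $\|\gamma_k\|\to1$.

For $i=j-1$, the left side of (2.1) is $2(M-m)sa_{j-1}$, which tends to $\sqrt{3\Gamma'}>2$. The right side tends to 2. For any other $i\ne j$, the product $g_j^T(x_j-x_i)$ has a positive limit. So the left side tends to infinity while the right side stays bounded. Apply lemmas 2.2 and 5.1. □

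By (1.7), $\sigma^2\kappa_F(\sigma)\to4/3$ as $\sigma\to0$. So theorem 4.2 is asymptotically sharp.

In practice the step $\alpha_k=1$ is taken whenever it is admissible. This rule does not prevent cycling.

THEOREM 5.7. *For every $\sigma\in(0,1)$ there are a $\kappa$, a smooth $F\in\mathcal F_\kappa$ and a cycle of A($U^F$), in each iteration of which the unit step violates (1.3) or (1.4).*

PROOF. Use lemma 5.5 with $s=\tau^{3/2}$ and $\tau$ small, and take $f_k=0$. Then $s<\sigma$ and $C_k>r^2$.

For $k\not\equiv0\pmod3$ we have $\alpha_k\sim\tau$. The unit step goes beyond $x_{k+1}$, where the slope is already positive. So it violates (1.3) for any convex interpolant.

For $k=0,3$ we have $\alpha_k\sim\tau^{-2}$. The unit step leads to $y_k=x_k+\delta_k/\alpha_k=x_k+O(\tau^2)$, and we shall prescribe data at these two points too.

Put $h_j(x)=g_j^T(x-x_j)$. Since $g_j^T\delta_{j-1}>0>g_j^T\delta_j$ and the hexagon is convex, $h_j(x_i)<0$ for $i\ne j$. For $k=0,3$, lemma 5.5 shows that $-h_j(x_k)$ is of exact order

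- $\tau^{3/2}$ for $j=k+1$;
- $1$ for $j=k+2$ and $j=k+3$;
- $\tau$ for $j=k+4$ and $j=k+5$.

Hence $h_k(y_k)>h_j(y_k)$ for $j\neq k$, when $\tau$ is small. Fix such a $\tau$.

At $y_k$ prescribe the value $h_k(y_k)+\frac12\eta\|y_k-x_k\|^2$ and the gradient $g_k+\eta(y_k-x_k)$. For $\eta=0$, the quantity $f_i-f_j+g_j^T\Delta x$ is positive for all pairs of distinct points among the eight, except the pairs $\{x_k,y_k\}$. For those it equals $\frac12\eta\|y_k-x_k\|^2$.

So for small $\eta>0$ all these quantities are positive, and the slope at $y_k$ violates (1.4). Now (2.1) holds for sufficiently large $M$. Apply lemmas 2.2 and 5.1. □

Nor does it help to demand strict inequality in (1.3).

THEOREM 5.8. *Consider a cycle of theorem 5.6 or 5.7, or of theorem 5.3 with $\sigma>\sigma_N$. On the same function there is a run, arbitrarily close to the cycle and converging to it, along which $F$ decreases strictly. In the case of theorem 5.7, the unit step remains inadmissible throughout.*

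PROOF. Let the period be $N$, and subtract a constant so that $F=0$ on the cycle. The slope at the end of each step is positive. Hence, for $(x,H)$ near $(x_k,H_k)$ and $u$ near 0, the equation $F(x-\alpha H\nabla F(x))=u$ defines $\alpha$ smoothly near $\alpha_k$.

Compose $N$ such iterations, with the target values $u,u/2,\dots,u/2^{N-1}$. This gives a smooth map $z\mapsto\Phi(z,u)$, where $z$ is the deviation of $(x,H)$ from $(x_0,H_0)$. We have $\Phi(0,0)=0$.

Let $P=\partial_z\Phi(0,0)$. Choose $q\in(0,2^{-N})$ different from the moduli of the eigenvalues of $P$. We seek a solution of $z_{j+1}=\Phi(z_j,\varepsilon q^j)$ in the form $z_j=q^jw_j$, that is,

$$w_{j+1}-q^{-1}Pw_j=q^{-j-1}\big[\Phi(q^jw_j,\varepsilon q^j)-q^jPw_j\big],\qquad j\ge0.$$

The operator on the left has a bounded right inverse on bounded sequences: sum forwards on the contracting subspace of $q^{-1}P$ and backwards on the expanding one. Uniformly in $j$, the right side is $O(\varepsilon)$ at $w_j=0$, and its derivative in $w_j$ is $O(\|w_j\|+\varepsilon)$. So for small $\varepsilon>0$ the contraction principle gives a solution with $\sup_j\|w_j\|=O(\varepsilon)$.

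The resulting function values decrease strictly from the second point on, and we start the run there. Conditions (1.2) and (1.4) hold strictly on the cycle, so they persist. The same is true of the violations by the unit step in theorem 5.7. □

## 6. NUMERICAL VALUES

Table 6.1 lists rounded values of (1.6) and (1.7). Every entry without an asterisk is proved sharp for $n\ge4$. In the last row this is meant asymptotically.

table 6.1.

| $\sigma$ | whole class, $r=0.01$ | BFGS, $r<\sqrt3/2$ | steepest descent |
|---|---|---|---|
| $\sigma_3\approx0.732$ | 1.87 | 2.53 | 3.14* |
| $\sigma_4\approx0.414$ | 5.83 | 8.11 | 11.1 |
| $\sigma_5\approx0.176$ | 32.4 | 44.3 | 64.4 |
| $\sigma\to0$ | $1.00/\sigma^2$ | $4/(3\sigma^2)$ | $2/\sigma^2$ |

\* only convergence below this value is proved.

The tests in [1] use $c=10^{-4}$ and $r=0.01$ or $0.1$. For these constants $\kappa_A\approx1.0001$. By theorem 5.3, the BFGS version programmed there has admissible cycles as soon as $\kappa\ge2.54$.

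## 7. DISCUSSION

Without a sufficient decrease, the slope must be reduced by a factor of order $\kappa^{-1/2}$ to guarantee convergence. The updating formula changes the constant in this requirement. It therefore affects convergence itself, and not only the order of convergence as was concluded in [1].

The thresholds also bear on the strong Wolfe conditions (1.4) and (1.8). Below $\kappa_F$, the linear rate of the BFGS method has a bound independent of $\nu$. In the range of theorem 5.4, which includes $\sigma=0.9$ with $\kappa\ge2.54$, the factor $\nu$ in bounds such as that of [8] cannot be removed, as long as the bound uses no property of $F$ beyond (1.1).

Our examples choose among the admissible step lengths, and we do not claim that a particular interpolation routine would return these steps. We have not decided what happens exactly at the thresholds. We have also not found the exact threshold for the class when $\beta>2\pi/3$ or $n<4$, nor for the BFGS formula at fixed $\sigma$ other than $\sigma_3,\sigma_4,\sigma_5$.
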